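# Contrastive Learning with Random Features: A Sharp Threshold Between Generalization and Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning is usually explained by the overlap between augmentations of different samples. A finite high-dimensional training set has no such overlap, and a rich encoder can minimize the loss by memorizing which views belong together. We determine exactly when this happens for the spectral contrastive loss and encoders that are linear in $p$ fixed nonlinear features, trained on $n$ samples with $m$ views each. If $p/n$ is below an explicit threshold, the encoder recovers the most invariant features, with a test error that we compute. Above the threshold, it is asymptotically uncorrelated with every downstream target. For random features whose number is polynomial in the dimension, we obtain closed formulas. They show that unlimited augmentation cannot replace data, and that the customary two views never minimize the total number of views needed. The proof rests on a resolvent estimate that needs only weak concentration of quadratic forms.

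## 1 INTRODUCTION

Self-supervised learning builds representations from unlabeled data. Each sample is augmented into several *views*, and an encoder is trained to give similar outputs on views of one sample without collapsing (Chen et al., 2020; Bardes et al., 2022). The standard explanation is spectral. Related samples share augmentations, so the minimizer of the population loss consists of leading eigenfunctions of an augmentation graph (HaoChen et al., 2021). Saunshi et al. (2022) observed that augmentations of different images hardly overlap in practice. They proved that guarantees which ignore the function class are then vacuous, because the loss has useless minimizers.

Experiments point to three relevant quantities. Trained encoders retain information about individual samples, more so when they are large (Meehan et al., 2023). Using more than two views helps, and can compensate for a smaller dataset (Caron et al., 2020; Ghosh et al., 2024; Shidani et al., 2024). Existing theory covers two extremes: unrestricted encoders can fail, while generalization bounds ensure success when data are plentiful relative to model size. This leaves a basic question open. *How many samples and views does an encoder of a given size need in order to generalize?* We answer it exactly for encoders that are linear in fixed features, the class that Saunshi et al. (2022) analyze at the population level.

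### 1.1 Main Contributions

We let the number of features $p$ and the number of samples $n$ diverge, with $p/n\to\psi$. The number of views $m$ is fixed or infinite.

- We give the critical ratio $\psi_c$ for general features and augmentations, under a concentration condition and a spectral gap.
- For $\psi<\psi_c$, we compute the limiting test error. Beyond $\psi_c$, we prove that the representation is useless for linear prediction of any fixed target, at any embedding dimension $o(n)$.
- For random features with $d^\ell\ll p\ll d^{\ell+1}$ in dimension $d$, we show that learning starts at
$$\frac{nm}{p}=1+\frac{\big(1-c+(m-1)c(1-\tau)\big)^2}{(m-1)(\tau-c)^2}.$$
Here $\tau$ is the correlation of the signal across views, and $c$ is that of the high-degree part of a feature.
- We deduce that the total number of views needed is smallest at $m=1+\frac{1-c}{c(1-\tau)}$, which always exceeds $3$.

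### 1.2 Related Works

**Theory of contrastive learning.** The eigenfunction description was developed by HaoChen et al. (2021) and Johnson et al. (2023). Saunshi et al. (2022) and HaoChen and Ma (2023) study how the function class affects population minimizers. The closest finite-sample results are the Rademacher bounds of HaoChen et al. (2021) and the kernel bounds of Cabannes et al. (2023) and Zhai et al. (2024). These are sufficient conditions. They neither locate a transition nor prove failure beyond it.

**Spiked random matrices.** For Gaussian features, our eigenproblem is a spiked Fisher ensemble when $m<\infty$ (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017). It is a spiked covariance model when $m=\infty$ (Baik et al., 2005; Paul, 2007). In those cases our thresholds reduce to the known ones. Bykhovskaya and Gorin (2023) compute eigenvector angles for the related problem of canonical correlation analysis. Our setting differs in that the features have dependent coordinates and the two matrices in the eigenproblem are dependent.

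Wang et al. (2024) and Fan et al. (2026) treat a single sample covariance matrix with dependent coordinates, assuming that quadratic forms fluctuate at the Frobenius scale. For a matrix of unit operator norm, that scale is at most about $\sqrt p$. We allow $p^{1-\kappa}$ for any $\kappa>0$, which lets us reach random features with $p\gg d$.

### 1.3 Our Techniques

**A moving barrier.** Bounding the top eigenvalue amounts to showing that a sum of independent indefinite matrices is positive definite. We add the samples one at a time while shifting a deterministic matrix, so that the inverse is nearly a martingale. This combines the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013; Chafaï and Tikhomirov, 2018) with the method of random characteristics (von Soosten and Warzel, 2019).

**A Riccati equation and a high moment.** Quadratic statistics of the inverse follow a matrix Riccati equation, whose blow-up gives the threshold. Before blow-up, the trace of any fixed power of the inverse remains $O(n)$. This excludes stray eigenvalues without sharp concentration on low-dimensional subspaces. No Gaussian equivalence is assumed.

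**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Matrix error terms are in operator norm. Constants $C$ do not depend on $n$, and $o_P(1)$ denotes convergence to zero in probability.

## 2 PRELIMINARIES

### 2.1 Spectral Contrastive Learning

Let $x_1,\dots,x_n$ be i.i.d. samples. Given $x_i$, the views $y_{i1},\dots,y_{im}$ are drawn independently from an augmentation distribution. We write $y,y'$ for two views of a fresh sample, and $L^2$ for the square-integrable functions of $y$.

Fix a vector $\phi$ of $p$ linearly independent functions in $L^2$. The encoder is $f=\Theta^T\phi$, with $\Theta\in\mathbb R^{p\times k}$. It minimizes the spectral contrastive loss, with all pairs of views used in the repulsive term:
$$\mathcal L(\Theta)=-\frac{2}{nm(m-1)}\sum_i\sum_{a\ne b}f(y_{ia})^Tf(y_{ib})+\frac1{(nm)^2}\sum_{i,a,j,b}\big(f(y_{ia})^Tf(y_{jb})\big)^2.\tag{1}$$
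For $m=\infty$, averages over views become conditional expectations given the samples. This models fresh augmentations at every epoch.

For a target $g\in L^2$ of unit norm, the test error is that of the best linear probe:
$$\mathcal E(f,g)=\min_{w\in\mathbb R^k}\mathbb E\big(g(y)-w^Tf(y)\big)^2\in[0,1].$$

### 2.2 Empirical Optimal Encoder and Memorization

Let $U=\mathbb E\,\phi(y)\phi(y)^T$ and $U_+=\mathbb E\,\phi(y)\phi(y')^T$. The problem $U_+\theta=\tau U\theta$ has eigenvalues $1\ge\tau_1\ge\dots\ge\tau_p\ge0$. Its eigenvectors define orthonormal functions $g_1,\dots,g_p$, ordered by invariance to augmentation.

Let $\hat U$ and $\hat U_+$ be the corresponding averages over training views and over pairs of distinct views of one sample. Denote their generalized eigenvalues by $\hat\tau_1\ge\hat\tau_2\ge\cdots$. If $\hat U\succ0$, then up to a constant
$$\mathcal L(\Theta)=\big\|\hat U^{1/2}\Theta\Theta^T\hat U^{1/2}-\hat U^{-1/2}\hat U_+\hat U^{-1/2}\big\|_F^2 .$$
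By the Eckart–Young theorem, the columns of any minimizer lie in the span of the empirical eigenvectors with eigenvalue at least $\hat\tau_k$. If $\hat\tau_k>\max(\hat\tau_{k+1},0)$, they span exactly the top $k$ eigenvectors. We write $\hat f$ for any minimizing encoder.

We say that $\hat f$ *memorizes* if it appears more invariant on the training set than any function in the class truly is, yet predicts no target. When $p>n(m-1)$, counting dimensions already gives a nonzero function that is constant on the views of each sample. We will see that memorization starts strictly earlier.

### 2.3 Random Features Model

Our main example has $x\sim\mathcal N(0,I_d)$ and views
$$y=T^{1/2}x+(I-T)^{1/2}z,\qquad z\sim\mathcal N(0,I_d),\qquad T=\operatorname{diag}(\tau I_r,\rho I_{d-r}),\tag{2}$$
where $r$ and $0<\rho<\tau<1$ are fixed. The first $r$ coordinates are the signal.

The features are $\phi(y)=\sigma(Wy)$, where the $p$ rows of $W$ are independent and uniform on the unit sphere. The activation $\sigma$ is Lipschitz and not affine. Its orthonormal Hermite coefficients $\mu_j$ satisfy $\mu_0=0$ and $\mu_1\ne0$. The centered ReLU is an example.

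## 3 MAIN RESULTS

We first treat a general deterministic sequence of feature maps and augmentation distributions.

**Assumption 3.1.** Let $\mathbf g=(g_1,\dots,g_p)^T$. There is $\kappa\in(0,1]$ such that, for every $q\ge2$ and every deterministic $B$ with $\|B\|\le1$, the variables $\mathbf g(y)^TB\mathbf g(y)$ and $\mathbf g(y)^TB\mathbf g(y')$ deviate from their means by at most $C_q\,p^{1-\kappa}$ in $L^q$.

**Assumption 3.2.** For a fixed $r$, the eigenvalues $\tau_1,\dots,\tau_r$ tend to $\tau\in(0,1)$, and $\bar\tau:=\limsup\tau_{r+1}<\tau$. The empirical distribution of $\tau_1,\dots,\tau_p$ converges weakly to a measure $\nu$.

The trivial bound in Assumption 3.1 is of order $p$, so any polynomial saving suffices.

### 3.1 Finitely Many Views per Sample

Put $h=m-1$, $\chi(t)=\frac{1+ht}{1-t}$ and $\xi_*=\chi(\tau)$. For $\xi>\chi(\bar\tau)$, define
$$\pi_\xi(t)=\begin{pmatrix}\chi(t)\\ \xi/\sqrt h\end{pmatrix},\qquad \Gamma(\xi)=\psi\int\frac{\pi_\xi(t)\pi_\xi(t)^T}{(\xi-\chi(t))^2}\,\nu(dt),\qquad \psi_c=\frac{\psi}{\|\Gamma(\xi_*)\|}.\tag{3}$$
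The number $\psi_c$ does not depend on $\psi$. Since $\Gamma_{22}>\psi/h$, we have $\psi_c<h$.

**Theorem 3.3.** *Let $m\ge2$ be fixed, let $p/n\to\psi\in(0,m-1)$, and let Assumptions 3.1 and 3.2 hold. The following limits are in probability.*

*(a) If $\psi<\psi_c$ and $k=r$, then for every unit $g\in\operatorname{span}(g_1,\dots,g_r)$,*
$$\mathcal E(\hat f,g)\to1-\frac{\xi_*+h}{u^T(I-\Gamma(\xi_*))^{-1}v}<1,\qquad u=\begin{pmatrix}1\\h^{-1/2}\end{pmatrix},\quad v=\begin{pmatrix}\xi_*\\h^{3/2}\end{pmatrix}.$$

*(b) If $\psi\ge\psi_c$ and $k=o(n)$, then $\mathcal E(\hat f,g)\to1$ for every deterministic sequence of unit targets $g\in L^2$. Moreover, $\hat\tau_1$ and $\hat\tau_k$ have a common limit that is larger than $\tau$.*

The proof is in Appendix B. Part (b) is memorization in the sense of Section 2.2. It holds although the probe is fitted on the population, so additional labels do not help.

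### 3.2 Infinitely Many Views per Sample

For $m=\infty$, put $\chi(t)=\frac t{1-t}$ and $\xi_*=\chi(\tau)$, and define
$$\frac1{\psi_c}=\int\frac{\chi^2}{(\xi_*-\chi)^2}\,d\nu,\qquad N=\frac{\tau\psi}{1-\psi/\psi_c}\int\frac{\chi(1+\chi)}{(\xi_*-\chi)^2}\,d\nu .$$

**Theorem 3.4.** *Let $m=\infty$, let $p/n\to\psi\in(0,\infty)$, and let Assumptions 3.1 and 3.2 hold. Then both parts of Theorem 3.3 hold with this $\psi_c$, and the limit in part (a) is $N/(1+N)$.*

The proof is in Appendix C.

### 3.3 Random Features and the Number of Views

Fix an integer $\ell\ge1$ and $\delta>0$, and suppose that $d^{\ell+\delta}\le p\le d^{\ell+1-\delta}$. The activation enters only through
$$c=\frac{\sum_{j>\ell}\mu_j^2\rho^j}{\sum_{j>\ell}\mu_j^2}\in(0,\rho^2].$$
For finite $m$, let $b=1-c+hc(1-\tau)$ and
$$\alpha_c=1+\frac{b^2}{h(\tau-c)^2},\qquad \beta=\frac{(1-\tau)(1+h\tau)\,b}{h(\tau-c)^2}.$$

**Theorem 3.5.** *Consider the model of Section 2.3, and let $g_*$ be a unit linear function of the signal coordinates. The following limits are in probability.*

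*(a) Let $m\ge2$ be fixed and $nm/p\to\alpha\in(\frac m{m-1},\infty)$. If $\alpha>\alpha_c$ and $k=r$, then*
$$\mathcal E(\hat f,g_*)\to\frac{\beta}{\alpha-\alpha_c+\beta}.$$

*(b) Let $m=\infty$, $p/n\to\psi\in(0,\infty)$ and $\psi_\infty=\frac{(\tau-c)^2}{c^2(1-\tau)^2}$. If $\psi<\psi_\infty$ and $k=r$, then*
$$\mathcal E(\hat f,g_*)\to\frac{\tau\psi}{\tau\psi+c(\psi_\infty-\psi)}.$$

*If instead $\alpha\le\alpha_c$ in (a), or $\psi\ge\psi_\infty$ in (b), then $\mathcal E(\hat f,g)\to1$ for every $k=o(n)$ and every deterministic sequence of unit targets $g$.*

**Corollary 3.6.** *The critical number of samples per feature, $\alpha_c/m$, decreases strictly in $m$ to the positive limit $1/\psi_\infty$. The critical number of views per feature, $\alpha_c$, is strictly convex in $m$. Its minimum over real $m>1$ is at*
$$m_*=1+\frac{1-c}{c(1-\tau)}>3 .$$

Both statements are proved in Appendix D. The table evaluates the formulas at $\tau=0.8$ and $c=0.25$.

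| $m$ | 2 | 3 | 4 | 8 | 16 | 64 | $\infty$ |
|---|---|---|---|---|---|---|---|
| critical $n/p$ | 1.56 | 0.73 | 0.47 | 0.20 | 0.093 | 0.028 | 0.008 |
| critical $nm/p$ | 3.12 | 2.19 | 1.89 | 1.57 | 1.50 | 1.80 | $\infty$ |

The two terms of $b$ correspond to two ways of overfitting.

- **Few views.** The term $1-c$ dominates. The encoder finds functions that happen to agree on the particular views drawn. More views remove these coincidences.
- **Many views.** The term $hc(1-\tau)$ dominates. The encoder finds functions whose averages over augmentations vary unusually strongly across the particular samples drawn. Only more samples remove these.

## 4 DISCUSSION AND FUTURE WORK

We located the boundary between generalization and memorization for spectral contrastive learning on fixed features. The best population loss can only improve as features are added. The empirical minimizer nevertheless loses all correlation with the signal at a finite value of $p/n$, even with unlimited augmentation.

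The results concern the unregularized loss (1) and linear probes. They do not cover InfoNCE, trained hidden layers, or the degenerate range $\psi\ge m-1$. Lemma A.1 allows a deterministic additive matrix, so weight decay is a natural next case. Another is to find the measure $\nu$ for random features at the boundary scales $p\asymp d^\ell$.

## References

- Baik, Ben Arous and Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bardes, Ponce and LeCun (2022). VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR.*
- Batson, Spielman and Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bykhovskaya and Gorin (2023). High-dimensional canonical correlation analysis. Preprint.
- Cabannes, Kiani, Balestriero, LeCun and Bietti (2023). The SSL interplay: Augmentations, inductive bias, and generalization. *ICML.*
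- Caron et al. (2020). Unsupervised learning of visual features by contrasting cluster assignments. *NeurIPS.*
- Chafaï and Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields.*
- Chen, Kornblith, Norouzi and Hinton (2020). A simple framework for contrastive learning of visual representations. *ICML.*
- Fan, Ma, Paquette and Wang (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- George, Veiga and Macris (2025). Denoising score matching with random features: Insights on diffusion models from precise learning curves. arXiv:2502.00336.
- Ghosh et al. (2024). Harnessing small projectors and multiple views for efficient vision pretraining. *NeurIPS.*
- HaoChen and Ma (2023). A theoretical study of inductive biases in contrastive learning. *ICLR.*
- HaoChen, Wei, Gaidon and Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS.*
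- Johnson, El Hanchi and Maddison (2023). Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR.*
- Meehan, Bordes, Vincent, Chaudhuri and Guo (2023). Do SSL models have déjà vu? *NeurIPS.*
- Mei, Misiakiewicz and Montanari (2022). Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.*
- Nadakuditi and Silverstein (2010). Fundamental limit of sample generalized eigenvalue based detection of signals in noise. *IEEE J. Sel. Top. Signal Process.*
- Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica.*
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Saunshi et al. (2022). Understanding contrastive learning requires incorporating inductive biases. *ICML.*
- Shidani et al. (2024). Poly-view contrastive learning. *ICLR.*
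- Srivastava and Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- von Soosten and Warzel (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.*
- Wang, Wu and Fan (2024). Nonlinear spiked covariance matrices and signal propagation in deep neural networks. *COLT.*
- Wang and Yao (2017). Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.*
- Zhai, Liu, Risteski, Kolter and Ravikumar (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR.*

# Supplementary Materials

## A A RESOLVENT ESTIMATE

**Lemma A.1.** *Fix $m$, $\kappa\in(0,1]$ and $C_0>1$, and let $p\le C_0n$. Let $X_1,\dots,X_n$ be i.i.d. copies of a $p\times m$ matrix with columns $X^a$. Suppose that $\mathbb E X^a(X^b)^T=\delta_{ab}\Sigma_a$ with $\|\Sigma_a\|\le C_0$, and that for all $q\ge2$ and all deterministic $B$,*
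$$\big\|(X^a)^TBX^b-\delta_{ab}\operatorname{tr}(B\Sigma_a)\big\|_{L^q}\le C_q\,n^{1-\kappa}\|B\|.\tag{A.1}$$
*Take real numbers $e_a$ with $C_0^{-1}\le|e_a|\le C_0$ and a deterministic matrix $0\prec Z\preceq C_0I$. Define*
$$s_a=\frac{\operatorname{tr}(\Sigma_aZ)}n,\qquad \omega_a=\frac{e_a}{1+e_as_a},\qquad \Gamma_{ab}=\frac{|\omega_a\omega_b|}n\operatorname{tr}(\Sigma_aZ\Sigma_bZ).$$
*Suppose that $1+e_as_a\ge C_0^{-1}$ for all $a$, and that $\|\Gamma\|\le1-C_0^{-1}$. Then*
$$M=Z^{-1}-\sum_a\omega_a\Sigma_a+\frac1n\sum_{i,a}e_aX_i^a(X_i^a)^T$$
*is positive definite with probability tending to one. For deterministic symmetric $G,D$ with $\|G\|$ and $\|D\|_*$ bounded,*
$$\operatorname{tr}(DM^{-1})=\operatorname{tr}(DZ)+o_P(1),\tag{A.2}$$
$$\operatorname{tr}(DM^{-1}GM^{-1})=\operatorname{tr}(DZGZ)+\mathsf a^T(I-\Gamma)^{-1}\mathsf b+o_P(1),\tag{A.3}$$
*where $\mathsf a_a=|\omega_a|\operatorname{tr}(DZ\Sigma_aZ)$ and $\mathsf b_a=|\omega_a|\operatorname{tr}(\Sigma_aZGZ)/n$.*

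*Proof.* Let $\varepsilon=n^{-\kappa/2}$, fix an even $q\ge80/\kappa$, and put $K=n^{2/q}$. Then $K^{20}\le1/\varepsilon\le\sqrt n$. Write $E=\operatorname{diag}(e_a)$, $\Omega=\operatorname{diag}(\omega_a)$, $H=\sum_a\omega_a\Sigma_a$ and $V_i=X_i/\sqrt n$. Define
$$M_i=Z^{-1}-\frac inH+\sum_{j\le i}V_jEV_j^T,\qquad R_i=M_i^{-1},\qquad \eta_i=\varepsilon K+\max_a\Big|\frac{\operatorname{tr}(\Sigma_aR_i)}n-s_a\Big|.$$
Thus $R_0=Z$ and $M_n=M$. Call time $i$ *regular* if $M_i\succ0$ and
$$\text{(R1) }\|R_i\|\le K,\qquad\text{(R2) }\eta_i\le K^{-4},\qquad\text{(R3) }\max_a\operatorname{tr}(\Sigma_aR_i^2)\le C_1n .$$
The constant $C_1\ge C_0^4$ depends only on $C_0$ and $m$, and is fixed in Step 4. Time $0$ is regular for large $n$. We write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$.

**Step 1: one update.** Let $i$ be regular. Put $R=R_i$, $V=V_{i+1}$, $Q=(M_i-H/n)^{-1}$ and $Y=QV$. By (R1),
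$$0\prec Q\preceq2R,\qquad Q-R=\frac1nQHQ+O(K^3/n^2).\tag{A.4}$$

Call $V$ *good* if
$$\big\|V^TBV-\operatorname{diag}\big(\operatorname{tr}(B\Sigma_a)/n\big)\big\|\le\varepsilon\|B\|$$
for every product $B$ of at most five factors from $Q,R,G,D$ and the $\Sigma_a$. These matrices are independent of $V$. By (A.1) and Markov's inequality, $V$ is bad with conditional probability $O(n^{-20})$.

All moments of $\|V\|$ are bounded, by (A.1) with $B=I$. The polynomials in $V$ used below therefore have $L^2$ norm $O(n^4)$. Restricting their expectations to the good event costs $O(n^{-6})$, which we absorb in the other errors.

For good $V$, we have $V^TQV=\operatorname{diag}(s_a)+O(\eta_i)$. By (R3), we also have $\|Y\|\le C$. The matrix $I+tV^TQVE$ is then invertible for all $t\in[0,1]$, so $Q^{-1}+tVEV^T$ never becomes singular. Hence $M_{i+1}\succ0$. Woodbury's identity gives
$$R_{i+1}=Q-Y\hat\Omega Y^T,\qquad\hat\Omega=E(I+V^TQVE)^{-1}=\Omega+O(\eta_i).\tag{A.5}$$

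We freeze the sequence $R_i$ at the first irregular time. We also freeze it when a bad $V$ arrives, without making that update. From now on $R_i$ denotes this adapted sequence, and $\Delta=R_{i+1}-R_i$. We will show that freezing has vanishing probability.

Since $\mathbb E_i[Y\Omega Y^T]=QHQ/n$, the leading terms of (A.4) and (A.5) cancel in expectation. The remainder $Y(\hat\Omega-\Omega)Y^T$ lies between $\pm C\eta_iYY^T$, and $\mathbb E_iYY^T=\sum_aQ\Sigma_aQ/n$. By (R1) and (R3) respectively,
$$\|\mathbb E_i\Delta\|\le C\eta_iK^2/n,\qquad|\operatorname{tr}(\Sigma_a\mathbb E_i\Delta)|\le C\eta_i.\tag{A.6}$$

**Step 2: condition (R1).** Let $\mathfrak m_l=\operatorname{tr}(Y^TQ^lY)$. These are the moments of a positive measure on $[0,\infty)$, whose mass $\mathfrak m_0$ is at most $C$ for good $V$.

Expand $\operatorname{tr}(Q-Y\hat\Omega Y^T)^q$. Up to sign, a word with $j\ge2$ factors $Y\hat\Omega Y^T$ equals $\operatorname{tr}\prod_{t=1}^j(\hat\Omega Y^TQ^{l_t}Y)$, where $\sum_tl_t=q-j$. By Hölder's inequality, its absolute value is at most
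$$C\prod_t\mathfrak m_{l_t}\le C\,\mathfrak m_0^{j-1}\mathfrak m_{q-j}.$$
Hence, for good $V$,
$$\operatorname{tr}R_{i+1}^q\le\operatorname{tr}Q^q-q\operatorname{tr}(\Omega Y^TQ^{q-1}Y)+CK^{-4}\mathfrak m_{q-1}+C\sum_{j=2}^q\mathfrak m_{q-j}.$$

We have $\mathbb E_i\mathfrak m_l\le C\operatorname{tr}Q^{l+2}/n$ and $\|Q\|\le2K$. The last two terms therefore have mean at most $C(\operatorname{tr}Q^q+p)/n$. The first two have mean $\operatorname{tr}Q^q-q\operatorname{tr}(HQ^{q+1})/n$.

Convexity gives $\operatorname{tr}Q^q+q\operatorname{tr}(Q^{q-1}(R-Q))\le\operatorname{tr}R^q$. By (A.4), the mean of the first two terms is thus at most $\operatorname{tr}R^q+CK^3\operatorname{tr}Q^{q-1}/n^2$. Since $\operatorname{tr}Q^q\le2^q\operatorname{tr}R^q$, we conclude that
$$\mathbb E_i\operatorname{tr}R_{i+1}^q\le(1+C/n)\operatorname{tr}R_i^q+C .$$
It follows that $\mathbb E\operatorname{tr}R_n^q\le Cn$. A violation of (R1) forces $\operatorname{tr}R_n^q>K^q=n^2$, so it has probability $O(1/n)$.

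**Step 3: condition (R2) and linear statistics.** Let $D'$ be a matrix, determined by the past, such that $QD'Q$ is a multiple of one of the products in Step 1. For good $V$, the entries of $Y^TD'Y$ are at most $C\varepsilon K^2\|D'\|_*$ in absolute value. Their conditional $L^1$ norms are at most $CK^2\|D'\|_*/n$, by the singular value decomposition and Cauchy–Schwarz.

By (A.4) and (A.5), the same two bounds hold for $\operatorname{tr}(D'\Delta)$. Multiplying them gives
$$\mathbb E_i\big(\operatorname{tr}(D'\Delta)\big)^2\le C\varepsilon K^4\|D'\|_*^2/n.\tag{A.7}$$
By Doob's inequality, the martingale parts of $\operatorname{tr}(DR_i)$ and $\operatorname{tr}(\Sigma_aR_i)/n$ are $O_P(\sqrt\varepsilon K^2)=O_P(K^{-8})$, uniformly in $i$.

The second bound in (A.6) now yields
$$\eta_i\le O_P(K^{-8})+\frac Cn\sum_{j<i}\eta_j .$$
By Gronwall's inequality, $\max_i\eta_i=O_P(K^{-8})$. So (R2) is violated with vanishing probability. The first bound in (A.6) gives $\operatorname{tr}(DR_n)=\operatorname{tr}(DZ)+o_P(1)$.

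**Step 4: condition (R3) and quadratic statistics.** Let $\Phi_i(G,D)=\operatorname{tr}(DR_iGR_i)$. What follows also applies with $G$ replaced by $I$ or $\Sigma_a$, and with $D$ replaced by $\Sigma_b/n$. The increment of $\Phi_i$ is
$$2\operatorname{tr}(DRG\Delta)+\operatorname{tr}(D\Delta G\Delta).$$
As $\|DRG\|_*\le CK$, the first term has conditional mean $O(1/(Kn))$ by (A.6). Its conditional second moment is $O(\varepsilon K^6/n)$ by (A.7).

In the second term, the parts containing $Q-R$ are $O(K^2/n)$ and have conditional $L^1$ norm $O(K^4/n^2)$. The remaining part is $\operatorname{tr}(\hat\Omega\,Y^TGY\,\hat\Omega\,Y^TDY)$. For good $V$,
$$\hat\Omega\,Y^TGY\,\hat\Omega=\operatorname{diag}\big(\omega_a^2\Phi_i(G,\Sigma_a/n)\big)+O(K^{-4}),$$
and this matrix is bounded by (R3). Moreover,
$$\mathbb E_i(Y^TDY)_{aa}=\Phi_i(\Sigma_a,D)/n+O(K^3/n^2),$$
and the two bounds of Step 3 apply to $Y^TDY$. Summing and using Doob's inequality gives, uniformly up to and including the last update,
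$$\Phi_i(G,D)=\Phi_0(G,D)+\frac1n\sum_{j<i}\sum_a\omega_a^2\,\Phi_j(\Sigma_a,D)\,\Phi_j(G,\Sigma_a/n)+o_P(1).\tag{A.8}$$

Define $\Gamma^{(i)},\mathsf a^{(i)},\mathsf b^{(i)}$ as in the statement, with $R_i$ in place of $Z$ and with the same $\omega_a$. By (A.8), up to a uniform $o_P(1)$ error, they satisfy the summed Euler scheme for
$$\dot\Gamma_t=\Gamma_t^2,\qquad\dot{\mathsf a}_t=\Gamma_t\mathsf a_t,\qquad\dot{\mathsf b}_t=\Gamma_t\mathsf b_t .$$
At regular times $\Gamma^{(i)}$ is bounded, by (R3). Gronwall's inequality therefore gives, with $t=i/n$ and uniform $o_P(1)$ errors,
$$\Gamma^{(i)}\simeq(I-t\Gamma)^{-1}\Gamma,\qquad\mathsf a^{(i)}\simeq(I-t\Gamma)^{-1}\mathsf a,\qquad\mathsf b^{(i)}\simeq(I-t\Gamma)^{-1}\mathsf b .$$

We have $\|(I-t\Gamma)^{-1}\|\le C_0$. For $G=I$, the last relation thus bounds $\operatorname{tr}(\Sigma_aR_i^2)/n$ by a constant depending only on $C_0$ and $m$, plus $o_P(1)$. Choose $C_1$ larger than twice that constant. Then (R3) is violated with vanishing probability.

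With probability tending to one, the sequence is therefore never frozen. This proves $M\succ0$ and (A.2). Finally, (A.8) and $\int_0^1(I-t\Gamma)^{-2}dt=(I-\Gamma)^{-1}$ give (A.3). ∎

## B PROOF OF THEOREM 3.3

**Step 1: coordinates.** The encoder depends only on the span of the features, so we may take $\phi_j=g_j/\sqrt{1-\tau_j}$. Put
$$\Lambda=\operatorname{diag}(\chi(\tau_j)),\qquad G=\mathbb E\phi(y)\phi(y)^T=\frac{\Lambda+hI}m .$$
Then $I\preceq G\preceq CI$ and $\mathbb E\phi(y)\phi(y')^T=G-I$.

Let $O$ be an $m\times m$ orthogonal matrix whose first column is constant. Set $X_i=[\phi(y_{i1}),\dots,\phi(y_{im})]\,O$, with columns indexed by $0,\dots,h$. Then $\mathbb EX^a(X^b)^T=\delta_{ab}\Sigma_a$, where $\Sigma_0=\Lambda$ and $\Sigma_a=I$ for $a\ge1$. Assumption 3.1 gives (A.1). Define
$$A=\frac1n\sum_iX_i^0(X_i^0)^T,\qquad S=\frac1{nh}\sum_i\sum_{a\ge1}X_i^a(X_i^a)^T .$$
Then $\hat U=(A+hS)/m$ and $\hat U_+=(A-S)/m$. The empirical eigenvectors therefore solve $A\theta=\hat\lambda_jS\theta$, with $\hat\lambda_j=\chi(\hat\tau_j)$.

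We claim that, with probability tending to one,
$$C^{-1}I\preceq S\preceq CI.\tag{B.1}$$
Apply Lemma A.1 to the columns $a\ge1$, with $Z=\zeta I$. Taking $e_a=-1$ and $\zeta$ small gives the upper bound. For the lower bound, take $e_a=1$ and choose $\zeta$ so that $\zeta'=\zeta/(1+\psi\zeta)$ lies in $(1/h,1/\sqrt{h\psi})$. This is possible because $\psi<h$. Then $\|\Gamma\|\to h\psi\zeta'^2<1$, and $M\succ0$ reads $hS\succ\zeta^{-1}(h\zeta'-1+o(1))I$.

**Step 2: choice of the barrier.** For $\xi>\chi(\bar\tau)$, put
$$F(\xi)=\psi\int\frac{\chi}{\xi-\chi}\,d\nu,\qquad F_2(\xi)=\psi\int\frac{\chi^2}{(\xi-\chi)^2}\,d\nu,\qquad\lambda(\xi)=\frac{h\xi(1+F)}{h-\psi-F}.$$
The entries of $\Gamma(\xi)$ are
$$\Gamma_{11}=F_2,\qquad\Gamma_{12}=\frac{F+F_2}{\sqrt h},\qquad\Gamma_{22}=\frac{\psi+2F+F_2}h .$$
They are positive and strictly decreasing in $\xi$. So $\|\Gamma(\xi)\|$ decreases strictly and continuously to $\psi/h<1$.

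If $\|\Gamma(\xi)\|\le1$, then $\Gamma_{22}\le1$. This gives $h-\psi-F>0$ and $\lambda(\xi)>\xi$. Differentiating, with $\xi F'=-(F+F_2)$, gives
$$\lambda'(\xi)=\frac{h^2\det(I-\Gamma(\xi))}{(h-\psi-F)^2}.\tag{B.2}$$

Fix $\xi$ with $\|\Gamma(\xi)\|<1$. Take $e_0=-1$ and $e_a=\lambda(\xi)/h$ for $a\ge1$. Let $Z$ be diagonal with
$$Z_{jj}=\frac1{(1+F)(\xi-\chi(\tau_j))},$$
except that $Z_{jj}=1$ for $j\le r$ when $\xi\le\xi_*$. By Assumption 3.2,
$$s_0\to\frac F{1+F},\qquad\omega_0\to-(1+F),\qquad s_a\to\frac{\psi+F}{\xi(1+F)},\qquad\omega_a\to\frac{\xi(1+F)}h\quad(a\ge1).$$

The matrix $\Gamma$ and the vectors $\mathsf a,\mathsf b$ of Lemma A.1 are supported on the plane spanned by $(1,0,\dots,0)$ and $(0,1,\dots,1)/\sqrt h$. In this basis $\Gamma\to\Gamma(\xi)$, so the lemma applies. Let $J\in\mathbb R^{p\times r}$ consist of the first $r$ coordinate vectors. The matrix of the lemma is
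$$M_\xi=\lambda(\xi)S-A+\vartheta JJ^T+o(1),\qquad\vartheta=\begin{cases}0,&\xi>\xi_*,\\1+(1+F)(\xi_*-\xi),&\xi\le\xi_*.\end{cases}\tag{B.3}$$

**Step 3: part (a).** Here $\|\Gamma(\xi_*)\|<1$. Choose $\xi'\in(\chi(\bar\tau),\xi_*)$ with $\|\Gamma(\xi')\|<1$. Restricting $M_{\xi'}\succ0$ to the kernel of $J^T$ and using the min–max principle gives
$$\hat\lambda_{r+1}\le\lambda(\xi')+o_P(1).$$
By (B.2), $\lambda(\xi')<\lambda_*:=\lambda(\xi_*)$.

Now take $\xi=\xi_*$ and $Y=M_\xi^{-1}J$. By (A.2), $J^TY=I_r+o_P(1)$. We next compute $Y^TGY$ from (A.3). Its off-diagonal entries vanish in the limit, because $Z$, $G$ and the $\Sigma_a$ are diagonal. For a diagonal entry, use $\chi(t)+h=\pi_\xi(t)^Tv/\xi$ to get
$$\operatorname{tr}(DZGZ)\to\frac{u^Tv}m,\qquad\mathsf a\to(1+F)\,\xi\,u,\qquad\mathsf b\to\frac{\Gamma(\xi)v}{(1+F)\,m\,\xi}.$$
Since $u^Tv=\xi_*+h$, we obtain
$$Y^TGY\to\frac{u^T(I-\Gamma(\xi_*))^{-1}v}m\,I_r,\qquad J^TGY\to\frac{\xi_*+h}m\,I_r,\qquad J^TGJ\to\frac{\xi_*+h}m\,I_r.\tag{B.4}$$

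In particular $Y$ is bounded in probability, and (B.3) gives
$$(\lambda_*S-A)Y=J-JJ^TY+o_P(1)=o_P(1).$$
Expand the columns of $Y$ in an $S$-orthonormal empirical eigenbasis. By (B.1), their components on eigenvalues outside any fixed neighborhood of $\lambda_*$ are $o_P(1)$. The columns are asymptotically orthogonal for $G$, so at least $r$ eigenvalues converge to $\lambda_*$.

By the bound on $\hat\lambda_{r+1}$, these are exactly the top $r$ eigenvalues. The angle between their eigenspace and the range of $Y$ therefore vanishes. Since $\lambda_*>1$, we have $\hat\tau_r>0$, so this eigenspace is the range of any minimizer $\Theta$.

The $L^2$ inner product of $\theta^T\phi$ and $\theta'^T\phi$ is $\theta^TG\theta'$, and the range of $J$ represents $\operatorname{span}(g_1,\dots,g_r)$. By (B.4), the squared norm of the projection of $g$ on the learned span tends to $(\xi_*+h)/\big(u^T(I-\Gamma(\xi_*))^{-1}v\big)$. This proves (a).

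**Step 4: part (b).** There is a unique $\xi_c\ge\xi_*$ with $\|\Gamma(\xi_c)\|=1$. Let $\lambda_c=\lambda(\xi_c)$. For every $\xi>\xi_c$, we have $M_\xi\succ0$ with $\vartheta=0$. Hence $\hat\lambda_1\le\lambda_c+o_P(1)$.

We claim that $\hat\lambda_k\ge\lambda_c-o_P(1)$. Fix $\eta>0$ and $\xi\in(\xi_c,\xi_c+1]$. The eigenvalues of $S^{-1/2}M_\xi S^{-1/2}$ are $\lambda(\xi)-\hat\lambda_j+o_P(1)$. All of them are at least $\lambda(\xi)-\lambda_c-o_P(1)$, and $\lambda(\xi)>\lambda_c$. Since $k=o(n)$, on the event $\hat\lambda_k\le\lambda_c-\eta$ we get
$$\frac1n\|M_\xi^{-1}\|_F^2\le\frac C{\eta^2}+o_P(1).$$
On the other hand, (A.3) applied to the pairs $(\Sigma_a,\Sigma_b/n)$ gives
$$\big\|\Gamma(\xi)(I-\Gamma(\xi))^{-1}\big\|\le\frac Cn\|M_\xi^{-1}\|_F^2+o_P(1).$$
In both bounds $C$ is independent of $\xi$. The left side of the second bound diverges as $\xi\downarrow\xi_c$. Choosing $\xi$ close enough to $\xi_c$ shows that the event has vanishing probability, which proves the claim.

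Thus $\hat\lambda_1$ and $\hat\lambda_k$ tend to $\lambda_c>\xi_*$. This gives the assertion on $\hat\tau_1$ and $\hat\tau_k$.

Let $g$ be a unit target and $\gamma=\mathbb E[g(y)\phi(y)]$, so that $\|\gamma\|^2\le\|G\|$. Every $\theta$ in the range of $\Theta$ satisfies $\theta^TA\theta\ge\hat\lambda_k\theta^TS\theta$. By Cauchy–Schwarz and $G\succeq I$,
$$1-\mathcal E(\hat f,g)=\sup_\theta\frac{(\gamma^T\theta)^2}{\theta^TG\theta}\le\gamma^TM_\xi^{-1}\gamma\;\sup_\theta\frac{\theta^TM_\xi\theta}{\|\theta\|^2},$$
where the suprema are over that range. By (A.2), the first factor is at most $C/(\xi-\xi_c)+o_P(1)$. By (B.1), (B.3) and the claim, the second is at most $C(\lambda(\xi)-\lambda_c)+o_P(1)$.

By (B.2), $\lambda'(\xi_c)=0$. Letting $\xi\downarrow\xi_c$ proves that $\mathcal E(\hat f,g)\to1$. ∎

## C PROOF OF THEOREM 3.4

Take $\phi_j=g_j/\sqrt{1-\tau_j}$ again, now with $\chi(t)=t/(1-t)$. Then $\Lambda=\operatorname{diag}(\chi(\tau_j))$ and $G=I+\Lambda$. Define
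$$X_i=\mathbb E[\phi(y)\mid x_i],\qquad S_i=\operatorname{Cov}(\phi(y)\mid x_i),\qquad A=\frac1n\sum_iX_iX_i^T,\qquad S=\frac1n\sum_iS_i .$$
We have $\mathbb EX_iX_i^T=\Lambda$ and $\mathbb ES_i=I$. Also $\hat U_+=A$ and $\hat U=A+S$, so again $\hat\lambda_j=\chi(\hat\tau_j)$. Since $X_i^TBX_i=\mathbb E[\phi(y)^TB\phi(y')\mid x_i]$, Jensen's inequality gives (A.1).

We first show that $S=I+o_P(1)$. For the features $\phi^1,\dots,\phi^4$ of four views of $x_i$,
$$4\|S_i\|_F^2=\mathbb E\Big[\big((\phi^1-\phi^2)^T(\phi^3-\phi^4)\big)^2\,\Big|\,x_i\Big].$$
The means of the four inner products cancel. By Assumption 3.1, every $L^q$ norm of $\|S_i\|$ is therefore $O(p^{1-\kappa})$.

Replace $S_i$ by $0$ when $\|S_i\|>p^{1-\kappa/2}$. With probability tending to one, this changes no term, and it changes the mean by $o(1)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability that the truncated average deviates from $I$ by a fixed $\eta\in(0,1)$ by $2p\exp(-\eta^2n/(Cp^{1-\kappa/2}))$. This tends to zero.

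Apply Lemma A.1 with one column and $e=-1$. Define $F$, $F_2$ and $Z$ as in Appendix B, using the present $\chi$. Then $\omega\to-(1+F)$, and the scalar $\Gamma$ tends to $\Gamma(\xi):=F_2(\xi)$. Equation (B.3) holds with an $o_P(1)$ error and with
$$\lambda(\xi)=\xi(1+F),\qquad\lambda'(\xi)=1-\Gamma(\xi),\qquad\Gamma(\xi_*)=\psi/\psi_c .$$
The function $\Gamma$ is either identically zero or strictly decreasing to zero.

Steps 3 and 4 of Appendix B now apply, with $\lambda_*>0$ ensuring $\hat\tau_r>0$. Only the values in (B.4) change. Both $J^TGJ$ and $J^TGY$ tend to $(1+\xi_*)I_r$, while
$$Y^TGY\to\Big(1+\xi_*+\frac{\xi_*\psi}{1-\Gamma(\xi_*)}\int\frac{\chi(1+\chi)}{(\xi_*-\chi)^2}\,d\nu\Big)I_r=(1+\xi_*)(1+N)I_r .$$
The squared projection of $g$ therefore tends to $1/(1+N)$. ∎

## D PROOFS OF THEOREM 3.5 AND COROLLARY 3.6

**Lemma D.1.** *In the setting of Section 3.3, Assumption 3.1 holds with probability tending to one over $W$, with $\kappa=1/(2\ell+2)$ and fixed constants $C_q$. Assumption 3.2 holds in probability, with $\nu=\delta_c$. The span of $g_1,\dots,g_r$ converges in $L^2$, in probability, to that of the signal coordinates.*

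*Proof.* Mehler's formula, used for noisy copies of Gaussian data as in George et al. (2025), gives
$$U=\sum_{j\ge1}\mu_j^2\,(WW^T)^{\circ j},\qquad U_+=\sum_{j\ge1}\mu_j^2\,(WTW^T)^{\circ j},$$
where $\circ j$ denotes the entrywise power. Every summand is positive semidefinite.

With probability tending to one, $\|W\|\le C\sqrt{p/d}$ and $\max_{i\ne i'}|w_i^Tw_{i'}|\le C\sqrt{(\log d)/d}$ (Vershynin, 2018, Theorems 4.6.1 and 3.4.6). A Lipschitz function that is not affine is not a polynomial, so $\mu_j\ne0$ for some $j>2\ell+2$. For that $j$, Gershgorin's theorem gives $(WW^T)^{\circ j}=I+o(1)$. Hence $\|U^{-1}\|\le C$.

**Concentration.** Up to a rotation, $\mathbf g=U^{-1/2}\sigma(Wy)$. It is thus an $L$-Lipschitz function of the Gaussian vectors in (2), with $L\le C\sqrt{p/d}$.

For a locally Lipschitz function $\varphi$ of a standard Gaussian vector and $q\ge2$, Pisier's (1986) inequality states that
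$$\|\varphi-\mathbb E\varphi\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\varphi\|\,\big\|_{L^q}.$$
Since $\mathbb E\|\mathbf g\|^2=p$, it shows that $\|\mathbf g\|$ has $L^q$ norm at most $C_q\sqrt p$. Both quadratic forms in Assumption 3.1 have gradient norm at most $2L(\|\mathbf g(y)\|+\|\mathbf g(y')\|)$. Their deviations in $L^q$ are therefore at most $C_q\,p/\sqrt d\le C_q\,p^{1-\kappa}$.

**The bulk.** Following Mei et al. (2022), we split at degree $\ell$. The part of $U_+-cU$ with $j\le\ell$ has rank $O(d^\ell)=o(p)$.

In the remaining part, each off-diagonal entry has second moment $O(d^{-\ell-1})$. The diagonal entries equal $\sum_{j>\ell}\mu_j^2\big((w_i^TTw_i)^j-\rho^j\big)$. They are bounded and tend to zero in probability. This part thus has expected squared Frobenius norm $O(p^2d^{-\ell-1})+o(p)=o(p)$.

Since $\|U^{-1}\|\le C$, the matrix $U^{-1/2}U_+U^{-1/2}-cI$ is the sum of a matrix of rank $o(p)$ and a matrix of Frobenius norm $o_P(\sqrt p)$. Hence $\nu=\delta_c$.

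**The top of the spectrum.** On centered functions, the form $\varphi\mapsto\mathbb E\varphi(y)\varphi(y')$ is diagonal in the Hermite basis. Its top eigenvalue is $\tau$, attained on the $r$ signal coordinates. All other eigenvalues are at most $\max(\rho,\tau^2)<\tau$. By the min–max principle, $\tau_1\le\tau$ and $\tau_{r+1}\le\max(\rho,\tau^2)$.

By this gap, it remains to show that each signal coordinate $y^{(s)}$ is within $o_P(1)$ of the span of the features. Consider
$$\varphi(y)=\frac d{\mu_1p}\sum_{i=1}^pW_{is}\,\sigma(w_i^Ty).$$
Independence of the rows gives $\mathbb E_W\|\varphi-\mathbb E_W\varphi\|_{L^2}^2=O(d/p)$. The linear part of $\mathbb E_W\varphi$ is exactly $y^{(s)}$. By symmetry of the coordinates, the rest has squared norm
$$\frac d{\mu_1^2}\sum_{j\ge2}\mu_j^2\,\mathbb E(w_1^Tw_2)^{j+1}\le Cd\;\mathbb E(w_1^Tw_2)^4=O(1/d),$$
where we used that the third moment vanishes. ∎

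*Proof of Theorem 3.5.* Every subsequence has a further subsequence along which the conclusions of Lemma D.1 hold almost surely. We can therefore apply Theorems 3.3 and 3.4 conditionally on $W$, with $\nu=\delta_c$. The error $\mathcal E$ is $2$-Lipschitz in the unit target, so the limit in their part (a) holds for $g_*$. It remains to evaluate the formulas.

Let $m$ be finite, and write $\xi=\chi(\tau)$ and $\chi_0=\chi(c)$. Direct computation gives
$$\xi-\chi_0=\frac{m(\tau-c)}{(1-\tau)(1-c)},\qquad h\chi_0+\xi=\frac{mb}{(1-\tau)(1-c)},\qquad\frac{\chi_0+h}{\xi+h}=\frac{1-\tau}{1-c}.$$
The matrix $\Gamma(\xi)$ has rank one. Using $m(h\chi_0^2+\xi^2)=h(\xi-\chi_0)^2+(h\chi_0+\xi)^2$, we find
$$\frac m{\psi_c}=\frac{m(h\chi_0^2+\xi^2)}{h(\xi-\chi_0)^2}=1+\frac{b^2}{h(\tau-c)^2}=\alpha_c.\tag{D.1}$$
With $\alpha=m/\psi$, the Sherman–Morrison formula gives
$$\frac{u^T(I-\Gamma(\xi))^{-1}v}{\xi+h}=1+\frac m{\alpha-\alpha_c}\cdot\frac{\xi(h\chi_0+\xi)(\chi_0+h)}{h(\xi-\chi_0)^2(\xi+h)}=1+\frac\beta{\alpha-\alpha_c}.$$
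This settles finite $m$. For $m=\infty$, substitution gives $\psi_c=\psi_\infty$ and $N=\tau\psi/\big(c(\psi_\infty-\psi)\big)$. ∎

*Proof of Corollary 3.6.* Let $\varrho=\chi(\tau)/\chi(c)>1$. It increases with $h$, to the limit $\frac{\tau(1-c)}{c(1-\tau)}$. By (D.1),
$$\frac{\alpha_c}m=\frac1{(\varrho-1)^2}+\frac1h\Big(\frac\varrho{\varrho-1}\Big)^2 .$$
Both terms decrease strictly in $h$, and their sum tends to $1/\psi_\infty$.

Next,
$$\frac{b^2}h=\frac{(1-c)^2}h+2c(1-c)(1-\tau)+hc^2(1-\tau)^2$$
is strictly convex in $h>0$, with minimum at $h_*=\frac{1-c}{c(1-\tau)}$. Since $c\le\rho^2<\tau^2$, we have $h_*>(1+\tau)/\tau^2>2$. ∎
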